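# STABILITY IN DEEP LEARNING – HOW MANY DIGITS ALGORITHMS NEED TO COMPUTE STABLE INTERVAL NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval neural network encloses a pre-trained network between a lower and an upper network, and reports the gap as its uncertainty. Gazdag, Antun and Hansen showed that optimal interval networks for linear inverse problems cannot be computed from inexact training data, and linked this to instability. We ask what becomes of the barrier when the interval networks are required to be stable, in the sense that their margins are $L$-Lipschitz. The answer depends drastically on the norm placed on the output. At a fixed small accuracy, the number of binary digits that must be read from a training set of size $\ell$ is $\log_2\log\ell+O(1)$ for the maximum norm, $\log_2\ell+O(1)$ for every $p$-norm with $1<p<\infty$, and at least $\ell/10-O(1)$ for the $1$-norm. In the last case, changing one training image by $O(2^{-\ell/10})$ changes the optimal interval by a constant. The upper bounds hold for every measurement matrix. The lower bounds hold for inpainting and super-resolution, against randomised algorithms that are given an optimal pre-trained network.

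## 1. INTRODUCTION

Oala et al. [13] proposed to quantify the uncertainty of a trained neural network (NN) $\Phi$ by training two further networks $\underline\phi\le\Phi\le\overline\phi$. Gazdag, Antun and Hansen [9] showed that, in underdetermined linear inverse problems, no algorithm reliably finds an optimal such pair. Their argument uses two training measurements that either coincide or are extremely close. The optimal interval is wide in the first case and has width zero in the second, and inexact input does not distinguish the two.

The optimal networks in the second case have enormous Lipschitz constants, and one would not want to use them. The natural remedy is to optimise over stable networks only. This leads to the following question.

> *Does the barrier disappear if the interval NNs are required to be stable? How precisely must an algorithm then know the training data?*

Stability of a network in its input does not automatically give stability of the training in the data. The interval loss is linear wherever a training point lies inside its interval, so even uniqueness of the minimiser is unclear. Moreover, the Lipschitz constraints couple the training points, and can amplify an error as they pass it from one point to the next.

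We show that the size of this amplification is decided by the norm in which the output is measured. For $\ell$ training points and accuracy $\epsilon$ there are three regimes.

| Output norm | Binary digits of the training data needed |
|---|---|
| $p=\infty$ | $\log_2\log\ell+2\log_2(1/\epsilon)+O(1)$ |
| $1<p<\infty$ | $\log_2\ell+2\log_2(1/\epsilon)+O(1)$ |
| $p=1$ | at least $\ell/10-O(1)$ |

The dimension is fixed, so these norms are equivalent with constants independent of $\ell$. Nevertheless, each regime needs exponentially more digits than the one before it.

**1.1. Notation.** We write $t_+=\max\{t,0\}$. Positive parts, maxima, products and inequalities of vectors are taken coordinatewise. The standard basis vectors are $e_1,e_2,\dots$, the pseudoinverse of $A$ is $A^\dagger$, and $p^*$ is the exponent conjugate to $p$. All NNs are ReLU networks, with no restriction on size. The letters $c,C$ denote positive constants that depend only on the fixed parameters $A,\beta,L,M,p$ introduced below.

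## 2. INVERSE PROBLEMS AND STABLE INTERVAL NEURAL NETWORKS

**2.1. Training sets and pre-trained networks.** Fix $A\in\mathbb R^{m\times N}$ and $M>0$. The inverse problem is to recover $x$ from $y=Ax$. A *training set* is a list
$$\mathcal T=((x_i,y_i))_{i=1}^\ell,\qquad \|x_i\|_2<1,\quad y_i=Ax_i,$$
in which repetitions are allowed. Let $\Omega_\ell$ consist of the pairs $(\mathcal T,\Phi)$ in which $\Phi:\mathbb R^m\to\mathbb R^N$ is a NN that is $M$-Lipschitz for the Euclidean norms and satisfies
$$\Phi(y_i)\in\{x_j:y_j=y_i\},\qquad i=1,\dots,\ell. \tag{2.1}$$
This is the optimality condition of [9], imposed at the training measurements. See also Remark 6.9.

**2.2. Stable interval networks.** Fix rational numbers $\beta\in(0,1]$ and $L>0$, and let $1\le p\le\infty$. The loss used in [9, 13] is
$$F_{\mathcal T,\beta}(\underline\phi,\overline\phi)=\sum_{i=1}^\ell\Big(\|(x_i-\overline\phi(y_i))_+\|_2^2+\|(\underline\phi(y_i)-x_i)_+\|_2^2+\beta\|\overline\phi(y_i)-\underline\phi(y_i)\|_1\Big).$$
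We call $(\underline\phi,\overline\phi)$ *stable* if its margins $\overline\phi-\Phi$ and $\Phi-\underline\phi$ belong to
$$\mathcal H_p=\{r:\mathbb R^m\to[0,\infty)^N\ :\ \|r(y)-r(y')\|_p\le L\|y-y'\|_2\text{ for all }y,y'\}.$$
Let $\Xi_p(\mathcal T,\Phi)$ be the set of stable pairs that minimise $F_{\mathcal T,\beta}$. As in [9], the constraints concern the functions and not their weights.

The two margins can be optimised separately. Each minimises a functional of the form
$$E(r)=\sum_{i=1}^\ell\sum_{k=1}^N\Big((a_{ik}-r_k(y_i))_+^2+\beta r_k(y_i)\Big),\qquad a_i\in[-2,2]^N. \tag{2.2}$$
Here $a_i=x_i-\Phi(y_i)$ for the upper margin, and $a_i=\Phi(y_i)-x_i$ for the lower one.

Let $\mathcal H_p^\circ$ consist of the maps in $\mathcal H_p$ with values in $[0,2]^N$. Replacing $r$ by $\min\{r,2\}$ strictly decreases $E$ unless it leaves every $r(y_i)$ unchanged. We may therefore take minimisers in $\mathcal H_p^\circ$, and they exist by the Arzelà–Ascoli theorem. By Lemma A.1, the minimum equals the infimum over NNs. On the training measurements, every optimal pair is the limit of a minimising sequence of stable interval NNs.

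**Remark 2.1.** The Lipschitz bound on $\Phi$ alone does not remove the mechanism of [9]. Suppose that the first and fourth columns of $A\neq0$ agree and that $\beta<1/6$. Take $\Phi=A^\dagger$, $x_1=0$, $x_2=(e_1-e_4)/4$ and $x_3=A^\dagger y$, with $y\in\operatorname{range}(A)$ small. Without a Lipschitz constraint on the margins, the optimal upper margin at $0$ is $(1/4-\beta)e_1$ for $y\ne0$. It jumps to $(1/4-3\beta/2)e_1$ at $y=0$.

## 3. MAIN THEOREM

**3.1. Preliminaries.** A pair $(\underline\psi,\overline\psi)$ has *accuracy* $\epsilon$ if some $(\underline\phi,\overline\phi)\in\Xi_p(\mathcal T,\Phi)$ satisfies
$$\|\underline\psi(y_i)-\underline\phi(y_i)\|_2\le\epsilon\quad\text{and}\quad\|\overline\psi(y_i)-\overline\phi(y_i)\|_2\le\epsilon\qquad\text{for all }i.$$
This is the error measure of [9], without the square.

An algorithm *uses $n$ digits* if it sees the entries of $\mathcal T$ only up to an error of $2^{-n}$. It may read the parameters of $\Phi$ to any precision. Let $n_p(\ell,\epsilon)$ be the least $n$ for which some algorithm using $n$ digits, possibly randomised, achieves accuracy $\epsilon$ with probability greater than $1/2$ on every input in $\Omega_\ell$. It is $\infty$ if there is no such $n$. The model is made precise in §5.

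The following assumption is needed only for the lower bounds.

**Assumption 3.1.** *The matrix $A$ has rank at least two and has four equal columns. Moreover, $M\ge\|A^\dagger\|$ and $\beta\le1/40$.*

The condition on the columns holds for inpainting with at least four missing pixels, and for super-resolution from averages over $2\times2$ blocks.

**3.2. The three regimes.**

**Theorem 3.2 (The precision needed for stable uncertainty quantification).** *Let Assumption 3.1 hold. For each $p\in[1,\infty]$ there are $\epsilon_0,C>0$ such that the following holds whenever $0<\epsilon\le\epsilon_0$ and $\ell\ge\epsilon^{-2}$.*

1. *If $p=\infty$, then $\ |n_p(\ell,\epsilon)-\log_2\log\ell-2\log_2(1/\epsilon)|\le C$.*
2. *If $1<p<\infty$, then $\ |n_p(\ell,\epsilon)-\log_2\ell-2\log_2(1/\epsilon)|\le C$.*
3. *If $p=1$, then $\ n_p(\ell,\epsilon)\ge\ell/10-C$.*

*The upper bounds in (1) and (2) hold without Assumption 3.1, for all $\ell\ge2$ and $\epsilon\in(0,1]$. They are attained by a deterministic algorithm that outputs stable interval NNs.*

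We prove no upper bound for $p=1$, and we do not know whether $n_1(\ell,\epsilon)$ is always finite. The theorem concerns the precision of the input and makes no claim about running time.

**3.3. Consequences of the main theorem.**

(1) *(Stability restores computability when $p>1$.)* This holds for every matrix $A$ and every accuracy. No separation of the training measurements is needed.

(2) *(More data require more digits.)* For every $p$, a fixed input precision fails on some sufficiently large training sets. This happens although all admissible networks obey the same Lipschitz bound.

(3) *(Data poisoning.)* On the worst training sets, the perturbation needed to move an endpoint of the optimal interval by $\epsilon$ has order $\epsilon^2/\log\ell$ for $p=\infty$, and order $\epsilon^2/\ell$ for $1<p<\infty$. For $p=1$ it suffices to change a single image by $O(2^{-\ell/10})$, without changing any measurement.

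(4) *(Uncertainty can be harder than reconstruction.)* The best $L$-Lipschitz least squares reconstruction can be computed from $\log_2\ell+2\log_2(1/\epsilon)+O(1)$ digits for every $p$ (Remark 6.10). For $p=1$, optimal stable uncertainty quantification needs exponentially more.

## 4. CONNECTION TO PREVIOUS WORK

*Computational barriers in AI.* The closest work is [9], from which we take the problem and the error measure. It builds on the Solvability Complexity Index (SCI) hierarchy and on generalised hardness of approximation, developed in work of A. Bastounis, A. C. Hansen and V. Vlačić [2], M. Colbrook, V. Antun and A. C. Hansen [7], and L. E. Gazdag and A. C. Hansen [10]. Our lower bounds use their principle that close inputs with separated solutions defeat every algorithm. Computability can be recovered under conditioning assumptions [7] or by quantisation [4]. We constrain the output instead, and determine how the required precision grows with the size of the training set.

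*Lipschitz regression.* Algorithms for fitting Lipschitz functions are due to L.-A. Gottlieb, A. Kontorovich and R. Krauthgamer [11] for scalar outputs, and to H. Zaichyk et al. [19] for Euclidean outputs. Uniform statistical error bounds for scalar Lipschitz estimators are proved by J. Schmidt-Hieber and P. Zamolodtchikov [16], J. Peng [14], and R. Hong, H. Ghoukasian and A. Kratsios [12]. Those bounds concern random samples from a regression model. Ours concern worst-case perturbations of arbitrary data, including the measurements. We are not aware of an earlier separation between output norms for this question.

*Stability of minimisers.* Deducing stability from quadratic growth is standard; see O. Bousquet and A. Elisseeff [6]. The interval loss is not strongly convex, and Lemma 6.1 obtains the missing growth from the constraint. Its proof borrows the test function of Picone's identity [1] and the two-point inequality of A. Bonami and W. Beckner [3, 5]. For $p=\infty$ we combine the familiar comparison by minima and maxima, used for Lipschitz least squares in [15, §7.1], with a level-set iteration in the manner of G. Stampacchia [17]. The optimality certificates in our lower bounds are analogous to equilibrium stresses in rigidity theory [8].

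## 5. MATHEMATICAL PRELIMINARIES FROM THE SCI HIERARCHY

Following [2], *$\Delta_1$-information* for $(\mathcal T,\Phi)$ assigns to each entry $f$ of $\mathcal T$, and to each parameter $f$ of $\Phi$, dyadic numbers $f_1,f_2,\dots$ with $|f_k-f|\le2^{-k}$. The architecture of $\Phi$ is given. An algorithm must succeed for every choice of this information.

**Definition 5.1.** An *algorithm using $n$ digits* is a rule whose output depends only on the information about $\Phi$ and on the approximations $f_1,\dots,f_n$ to the entries of $\mathcal T$. For a randomised algorithm, the same is required of the distribution of the output. A run that does not halt counts as a failure.

No model of computation is prescribed, so the lower bounds apply to the randomised general algorithms of [2]. Put
$$\delta_\infty=\frac{\epsilon^2}{\log\ell},\qquad\delta_p=\frac{\epsilon^2}{\ell}\quad(1<p<\infty),\qquad\delta_1=2^{-\ell/10}.$$
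The detailed form of the main theorem is as follows.

**Theorem 5.2.**

(i) *Let $1<p\le\infty$, $\ell\ge2$ and $\epsilon\in(0,1]$. If $2^{-n}\le c\delta_p$, then a deterministic algorithm using $n$ digits outputs stable interval NNs of accuracy $\epsilon$ on all of $\Omega_\ell$. If $p$ is rational or infinite, it can be taken to be a Turing machine.*

(ii) *Let Assumption 3.1 hold, and let $1\le p\le\infty$, $0<\epsilon\le\epsilon_0$ and $\ell\ge\epsilon^{-2}$. There are $(\mathcal T,A^\dagger),(\mathcal T',A^\dagger)\in\Omega_\ell$ whose corresponding entries differ by at most $C\delta_p$, both containing the measurement $0$, such that*
$$\|\overline\phi(0)-\overline\phi{}'(0)\|_2\ge3\epsilon$$
*for all $(\underline\phi,\overline\phi)\in\Xi_p(\mathcal T,A^\dagger)$ and $(\underline\phi',\overline\phi{}')\in\Xi_p(\mathcal T',A^\dagger)$. For $p=1$, the two training sets differ in a single vector $x_i$.*

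## 6. PROOF OF THE MAIN RESULT

### 6.1. Quadratic growth and sensitivity

In this subsection, $y_i\in\mathbb R^m$ and $a_i\in[-2,2]^N$ in (2.2) are arbitrary. Let $\kappa=\min\{1,p-1\}$. For $1<p<\infty$ and real $a,b$ we have
$$(a^2+\kappa b^2)^{p/2}\le\tfrac12\big(|a+b|^p+|a-b|^p\big). \tag{6.1}$$
For $p\le2$ this is the two-point inequality [3, 5]. For $p\ge2$ it is the power mean inequality.

**Lemma 6.1.** *Let $1<p\le\infty$, and let $u\in\mathcal H_p^\circ$ minimise $E$. Then, for all $v\in\mathcal H_p^\circ$,*
$$E(v)-E(u)\ge\frac{\beta\kappa}{32}\sum_{i=1}^\ell\|v(y_i)-u(y_i)\|_2^2 .$$
*In particular, all minimisers agree at the training measurements.*

*Proof.* We show that the midpoint of $u$ and $v$ can be lowered without violating the constraint. Define, coordinatewise,
$$w=\frac{u+v}2,\qquad h=\frac{v-u}2,\qquad s=\frac\kappa4\,\frac{h^2}{4-w},\qquad z=w-s.$$
Since $|h|\le\min\{1,w\}$ and $w\le2$,
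$$\kappa h^2/16\le s\le h^2/8\le|h|/8. \tag{6.2}$$
In particular, $z\ge0$.

Restrict these Lipschitz maps to a line traversed at unit speed, and denote derivatives by dots. In each coordinate put $q=h/(4-w)$ and $\tau=\kappa q^2/4\in[0,1]$. Then $\dot z=(1-\tau)\dot w-\frac\kappa2q\dot h$ almost everywhere. The Cauchy–Schwarz inequality gives
$$\dot z^2\le\big((1-\tau)^2+\tau\big)(\dot w^2+\kappa\dot h^2)\le\dot w^2+\kappa\dot h^2.$$
For $p<\infty$, summing (6.1) over the coordinates gives $\|\dot z\|_p^p\le\frac12(\|\dot u\|_p^p+\|\dot v\|_p^p)\le L^p$. For $p=\infty$, each coordinate satisfies $\dot z^2\le\frac12(\dot u^2+\dot v^2)\le L^2$. Hence $z\in\mathcal H_p$.

Now fix one training point and one coordinate, and put $\rho=a-w\le2$. We claim that
$$(\rho+s)_+^2\le\tfrac12\big((\rho+h)_+^2+(\rho-h)_+^2\big).$$
If $\rho\ge|h|$, the right side is $\rho^2+h^2$, and $2\rho s+s^2\le h^2$ by (6.2). If $\rho<|h|$, then $\rho+s\le\frac9{16}(\rho+|h|)$, and $(9/16)^2<1/2$. This proves the claim.

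Summing the claim and using the lower bound in (6.2), we obtain
$$E(u)\le E(z)\le\tfrac12\big(E(u)+E(v)\big)-\frac{\beta\kappa}{64}\sum_i\|v(y_i)-u(y_i)\|_2^2.\qquad\square$$

**Proposition 6.2.** *Let $\ell\ge2$ and $\delta>0$. Let $E,E'$ be functionals of the form (2.2) whose data satisfy $\|y_i-y_i'\|_2\le\delta$ and $\|a_i-a_i'\|_\infty\le\delta$. Let $u,u'\in\mathcal H_p^\circ$ be respective minimisers.*

(i) *If $1<p\le\infty$, then*
$$\sum_i\|u(y_i)-u'(y_i)\|_2^2\le\frac{320N(1+L)}{\beta\kappa}\,\ell\delta.$$

(ii) *If $p=\infty$, then*
$$\max_i\|u(y_i)-u'(y_i)\|_\infty^2\le40(2L+1)\,\delta\log\ell .$$

*Proof.* (i) The function $(a-r)_+^2+\beta r$ is $5$-Lipschitz in each variable on $[-2,2]\times[0,2]$. Thus $|E-E'|\le5N\ell(1+L)\delta$ on $\mathcal H_p^\circ$, and so $E(u')-E(u)\le10N\ell(1+L)\delta$. Apply Lemma 6.1.

(ii) The coordinates decouple, so we may take $N=1$. Put
$$h=u-u',\qquad\rho_i=2(a_i-u(y_i))_+,\qquad\rho_i'=2(a_i'-u'(y_i'))_+,\qquad V(t)=\#\{i:h(y_i)>t\}.$$
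For $t\ge0$ and $\eta>0$, the functions
$$\max\{u-\eta,\min\{u,u'+t\}\}\qquad\text{and}\qquad\min\{u'+\eta,\max\{u',u-t\}\}$$
belong to $\mathcal H_\infty$. For small $\eta$, the first lowers $u(y_i)$ by $\eta$ if $h(y_i)>t$ and leaves it unchanged otherwise. The second raises $u'(y_i')$ by $\eta$ if $h(y_i')>t$ and leaves it unchanged otherwise. Using minimality and letting $\eta\to0$ gives
$$\sum_{h(y_i)>t}\rho_i\ge\beta V(t),\qquad\sum_{h(y_i')>t}\rho_i'\le\beta\,\#\{i:h(y_i')>t\}. \tag{6.3}$$

Let $\tau=(2L+1)\delta$, so that $|h(y_i)-h(y_i')|\le\tau$. If $h(y_i)>t\ge\tau$, then
$$a_i'-u'(y_i')\ge a_i-u(y_i)+t-\tau.$$
Since $a_i-u(y_i)\le2$, this implies $\rho_i'\ge(1+\frac{t-\tau}2)\rho_i$. Together with (6.3), it yields
$$\beta V(t-2\tau)\ge\sum_{h(y_i')>t-\tau}\rho_i'\ge\sum_{h(y_i)>t}\rho_i'\ge\Big(1+\frac{t-\tau}2\Big)\beta V(t),\qquad t\ge\tau. \tag{6.4}$$

Let $D=\max_ih(y_i)_+\le2$. If $D\le4\tau$, then $D^2\le8\tau\le40\tau\log\ell$. Otherwise, let $J=\lceil D/(4\tau)\rceil$ and apply (6.4) at $t_j=D/2+2j\tau$ for $0\le j<J$. We have $t_j-\tau\ge D/4$, and $V(t_{J-1})\ge1$ because $t_{J-1}<D$. Therefore
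$$\ell\ge(1+D/8)^J\ge e^{JD/10}\ge e^{D^2/(40\tau)}.$$

It remains to bound $-h(y_i)$. Exchanging the two problems gives (6.4) with $V$ replaced by $V'(t)=\#\{i:-h(y_i')>t\}$. Let $D=\max_i(-h(y_i))_+$. The case $D\le12\tau$ is immediate, since $24\le40\log2$. Otherwise, iterate at $t_j=D/2-\tau+2j\tau$ for $0\le j<J=\lceil D/(4\tau)\rceil$. Again $t_j-\tau\ge D/4$, and $V'(t_{J-1})\ge1$ because $t_{J-1}<D-\tau$. The same bound follows. $\square$

### 6.2. Training sets with prescribed minimisers

In §§6.2–6.4, Assumption 3.1 holds and $\Phi=A^\dagger$. We may assume that the first four columns of $A$ are equal. Let
$$Y=\{y\in\operatorname{range}(A):\|A^\dagger y\|_2<1/2\}.$$

A *design* is a finite family of *sites* $\alpha$. Each site has a position $y_\alpha\in Y$, a label $b_\alpha\in[0,1/4]^3$, and integers $\mu_\alpha\ge1$ and $\nu_\alpha\ge0$. It contributes to the training set

- $\mu_\alpha+\nu_\alpha$ copies of $x=A^\dagger y_\alpha$, and
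- $\mu_\alpha$ copies of $x=A^\dagger y_\alpha+(b_\alpha,-\|b_\alpha\|_1,0,\dots,0)$.

The integers $\nu_\alpha$ serve only to make the size exactly $\ell$, and are zero unless specified. The added vector lies in $\ker A$. Hence all these vectors have measurement $y_\alpha$ and squared norm less than $\frac14+\frac3{16}+\frac9{16}=1$. Condition (2.1) holds.

For the upper margin, the residuals in the coordinates $k>3$ are nonpositive, so these coordinates of a minimiser vanish at the sites. We discard them and write $r_\alpha=r(y_\alpha)\in\mathbb R^3$. Then
$$E(r)=\sum_\alpha\sum_{k=1}^3\Big(\mu_\alpha(b_{\alpha k}-r_{\alpha k})_+^2+(2\mu_\alpha+\nu_\alpha)\beta r_{\alpha k}\Big).$$

A *stress* for $u\in\mathcal H_p$ is a family of vectors $g_{\alpha\omega}=-g_{\omega\alpha}\in\mathbb R^3$, indexed by pairs of sites, such that
$$\langle g_{\alpha\omega},u_\alpha-u_\omega\rangle=L\|y_\alpha-y_\omega\|_2\,\|g_{\alpha\omega}\|_{p^*}. \tag{6.5}$$
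Its *resultant* at $\alpha$ is $G_\alpha=\sum_\omega g_{\alpha\omega}$. When we specify a stress, all pairs that are not mentioned carry the zero vector.

**Lemma 6.3.** *Suppose that $u\in\mathcal H_p$ has a stress such that*
$$\mu_\alpha(b_{\alpha k}-u_{\alpha k})_+-(\mu_\alpha+\nu_\alpha/2)\beta\le G_{\alpha k} \tag{6.6}$$
*for all $\alpha,k$, with equality whenever $u_{\alpha k}>0$. Then $u$ minimises $E$. Every minimiser $v$ satisfies (6.5) with the same stress, and $v_{\alpha k}=u_{\alpha k}$ whenever $b_{\alpha k}>u_{\alpha k}$.*

*Proof.* The left side of (6.6) is $-\frac12\partial E/\partial u_{\alpha k}$. For $v\in\mathcal H_p$, convexity and $v\ge0$ give
$$\tfrac12\big(E(v)-E(u)\big)\ge-\sum_\alpha\langle G_\alpha,v_\alpha-u_\alpha\rangle=\sum_{\{\alpha,\omega\}}\langle g_{\alpha\omega},(u_\alpha-u_\omega)-(v_\alpha-v_\omega)\rangle.$$
Each term on the right is nonnegative, by (6.5) and Hölder's inequality. If $v$ is a minimiser, all these terms vanish, and the convexity inequality is an equality in every coordinate. When $b>u$, the function $r\mapsto(b-r)_+^2$ meets its tangent at $u$ only at $u$. $\square$

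A *chain* with values $u_0,\dots,u_J\in[0,\infty)^3$ consists of positions $y_0=0,y_1,\dots,y_J$, placed in order on a fixed ray in $\operatorname{range}(A)$, with
$$L\|y_{j+1}-y_j\|_2=\|u_{j+1}-u_j\|_p.$$
These values are taken by a map in $\mathcal H_p$: interpolate linearly, extend by constants along the line, and compose with the orthogonal projection onto the line.

**Lemma 6.4.** *Let $p>1$. Consider two chains in $Y$ with values $t_je_{k(j)}$ and $t_j'e_{k(j)}$, where $t_j,t_j'\in[0,1/8]$ and $t_J=t_J'=0$. Suppose that, for some positive integers $\mu_j$, they have stresses satisfying*
$$\|G_j\|_\infty,\ \|G_j'\|_\infty\le\beta\mu_j\quad(j\le J),\qquad\langle G_j-G_j',e_{k(j)}\rangle=\mu_j(t_j'-t_j)\quad(j<J). \tag{6.7}$$
*Then, for every $\ell\ge2\sum_j\mu_j$, there are two training sets of size $\ell$ whose optimal upper margins take these respective values. Their entries differ by at most $C\max_j\|y_j-y_j'\|_2$.*

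*Proof.* In both designs take $b_J=0$, $\nu_J=\ell-2\sum_j\mu_j$, and
$$b_j=\big(t_j+\beta+\langle G_j,e_{k(j)}\rangle/\mu_j\big)e_{k(j)},\qquad j<J.$$
These labels lie in $[0,1/4]^3$. By (6.7), the formula gives the same vector when $t_j,G_j$ are replaced by $t_j',G_j'$.

For both chains, (6.6) is an equality in the coordinate $k(j)$ at each site $j<J$. In all other cases the value and the label are zero, and (6.6) follows from the bounds on the resultants. Lemma 6.3 gives optimality, and Lemma 6.1 gives uniqueness at the sites. $\square$

### 6.3. The lower bounds for $p>1$

Put $\theta=3\epsilon$. Throughout, $\epsilon_0$ is sufficiently small and $\ell\ge\epsilon^{-2}$.

**Proposition 6.5.** *Theorem 5.2(ii) holds for $p=\infty$.*

*Proof.* We use a zigzag along which small displacements add up. Let $s=\lfloor\beta/(2\theta)\rfloor$, and let $J$ be the largest odd integer not exceeding $\frac s2\log_2\ell$. Put $\mu_j=2^{\lfloor j/s\rfloor}$. Then
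$$\sum_{i\le j}\mu_i\le2s\mu_j,\qquad2\sum_{j\le J}\mu_j\le4s\sqrt\ell\le\ell,\qquad J\ge c\,\theta^{-1}\log\ell.$$

Take $k(j)=1$ for all $j$. Let $t_j=2\theta/J$ for even $j$ and $t_j=0$ for odd $j$. Put $t_j'=t_j+h_j$, where $h_j=\theta(1-j/J)$.

Both sequences fall and rise alternately. The steps of the first have size $2\theta/J$, and those of the second alternate between $3\theta/J$ and $\theta/J$. Thus both chains have length at most $3\theta/L$ and lie in $Y$, and
$$\|y_j-y_j'\|_2\le\frac{\theta}{JL}\le\frac{C\epsilon^2}{\log\ell}.$$

Let $T_{-1}=0$ and $T_j=\sum_{i\le j}\mu_ih_i$, so that $0\le T_j\le\beta\mu_j$. In the first chain put $g_{j,j+1}=T_je_1$ for even $j$. In the second put $g'_{j+1,j}=T_je_1$ for odd $j<J$. These are stresses. For $j<J$,
$$(G_j,G_j')=\begin{cases}(T_je_1,\ T_{j-1}e_1),&j\text{ even},\\(-T_{j-1}e_1,\ -T_je_1),&j\text{ odd}.\end{cases}$$
Also $G_J=-T_{J-1}e_1$ and $G_J'=0$. Hence (6.7) holds. Since $t_0'-t_0=3\epsilon$, Lemma 6.4 completes the proof. $\square$

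**Proposition 6.6.** *Theorem 5.2(ii) holds for $1<p<\infty$.*

*Proof.* We use a chain whose values alternate between two coordinate axes. Each change of axis acts as a lever of ratio two.

*Step 1: the values.* Let $K$ be the largest integer with $272\,\theta2^K\le\beta\ell/2$. Put $\zeta=2^{-1/(p-1)}$. Let $e_{(k)}$ be $e_1$ for even $k$ and $e_2$ for odd $k$. The sites are, in order,
$$S_0,Z_0,S_1,Z_1,\dots,S_K,Z_K.$$
In the first chain, $S_k$ has value $s_ke_{(k)}$ and $Z_k$ has value $z_ke_{(k)}$, where
$$s_k=(3/4)^ks_0,\qquad z_k=\zeta s_{k+1}\quad(k<K),\qquad z_K=0.$$
The length of this chain is at most $12s_0/L$. Fix $s_0\in(0,1/16]$ so small that every chain of length at most $13s_0/L$ lies in $Y$.

In the second chain, put $s_k'=s_k+h_k$ for $k\le K$, $z_k'=z_k+h_k$ for $k<K$, and $z_K'=0$. Here $h_0=\theta$, and $h_{k+1}$ is defined by
$$(z_k')^p+(s_{k+1}')^p=z_k^p+s_{k+1}^p.$$
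In terms of $\xi_k=h_k/s_k$, this reads $\xi_{k+1}=f(\xi_k)$, where
$$f(\xi)=\big(1+\zeta^p-(\zeta+\tfrac43\xi)^p\big)^{1/p}-1,\qquad f(0)=0,\quad f'(0)=-\tfrac23.$$
Near zero, $|f(\xi)|\le\frac23|\xi|(1+C|\xi|)$. For small $\xi_0$ this first gives $|\xi_k|\le(3/4)^k\xi_0$. Then $\prod_k(1+C|\xi_k|)\le2$, so $|\xi_k|\le2(2/3)^k\xi_0$. Thus the second chain is well defined, with values in $[0,1/8]^3$, and
$$|h_k|\le2\theta\,2^{-k}. \tag{6.8}$$

All links of the two chains have the same length, except the last. Hence only $Z_K$ moves, and it moves by $|h_K|/L\le C\epsilon^2/\ell$.

*Step 2: the multiplicities.* Put $\mu_k=\lceil34\,\theta2^k/\beta\rceil$ at both $S_k$ and $Z_k$. Since $\theta$ is small, $\mu_k\le2^k$, and (6.8) gives $\mu_k|h_k|\le2\theta$. Moreover $2^K\le\ell^{3/2}$, so the number of training points before padding is
$$4\sum_{k\le K}\mu_k\le4(K+1)+272\,\theta2^K/\beta\le\ell.$$

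*Step 3: the stresses.* For $k<K$ let
$$q_k=(z_k/s_{k+1})^{p-1}=\tfrac12,\qquad q_k'=(z_k'/s_{k+1}')^{p-1},\qquad\bar q_k=\min\{q_k,q_k'\}.$$
We have $|q_k'-\frac12|\le C|\xi_k|$. For small $\theta$, it follows that $q_k'\le1$ and $\prod_{k<K}(2\bar q_k)\ge\frac12$.

For any nonnegative numbers $\sigma_k,\gamma_{k+1}$, the vectors
$$g_{S_kZ_k}=\sigma_ke_{(k)},\qquad g_{S_{k+1}Z_k}=\gamma_{k+1}\big(e_{(k+1)}-q_ke_{(k)}\big)$$
form a stress for the first chain. Indeed, each is a nonnegative multiple of the gradient of the $p$-norm at the corresponding difference of values. With the convention that terms containing $\gamma_0$ or $\gamma_{K+1}$ vanish, the resultants are
$$G_{S_k}=(\sigma_k+\gamma_k)e_{(k)}-q_{k-1}\gamma_ke_{(k-1)},\qquad G_{Z_k}=(q_k\gamma_{k+1}-\sigma_k)e_{(k)}-\gamma_{k+1}e_{(k+1)}.$$
The same formulas hold with primes for the second chain.

Start from $\gamma_0=\gamma_0'=0$. Choose successively the pairs $(\sigma_k,\sigma_k')$ and $(\gamma_{k+1},\gamma_{k+1}')$, each nonnegative and with one entry zero, so that
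$$(\sigma_k+\gamma_k)-(\sigma_k'+\gamma_k')=\mu_kh_k\qquad(k\le K),$$
$$(q_k\gamma_{k+1}-\sigma_k)-(q_k'\gamma_{k+1}'-\sigma_k')=\mu_kh_k\qquad(k<K).$$
These are the equalities in (6.7). With $\Gamma_k=\gamma_k+\gamma_k'$, they imply
$$\sigma_k+\sigma_k'\le\Gamma_k+2\theta,\qquad\bar q_k\Gamma_{k+1}\le\Gamma_k+4\theta.$$
Hence $\Gamma_k\le\sum_{j<k}8\theta\,2^{k-j}\le16\,\theta2^k$ and $\sigma_k+\sigma_k'\le18\,\theta2^k$. In both chains, every coordinate of the resultants at $S_k$ and $Z_k$ is therefore at most $34\,\theta2^k\le\beta\mu_k$ in absolute value. Lemma 6.4 applies, and $s_0'-s_0=3\epsilon$. $\square$

### 6.4. The lower bound for $p=1$

In Proposition 6.6, each additional lever eventually doubles the number of training points. For the $1$-norm, the minimiser can slide along flat faces of the constraints without any change in the stress. We use this to build a lever of ratio two out of ten training points.

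For $t\in[-1,1]$ define
$$\begin{aligned}w_{\rm in}(t)&=(0,\ 12+t,\ 18-t),&\xi_{\rm in}&=(0,1,1),\\w_{\rm B}(t)&=(11-2t,\ 11+t,\ -2-t),&\xi_{\rm B}&=(1,1,-1),\\w_{\rm out}(t)&=(11-2t,\ -3-3t,\ 22-t),&\xi_{\rm out}&=(1,-1,1).\end{aligned}$$
In each row, $\langle\xi_*,w_*(t)\rangle=\|w_*(t)\|_1$. The three norms are $30$, $24$ and $36$, independently of $t$.

Lipschitz maps into $(\mathbb R^3,\|\cdot\|_1)$ need not extend with the same constant, so we construct the required extension by hand. Let $\overline B(y,R)$ denote a closed disc in $\mathbb R^2$, and put
$$D_{\rm in}=\{y_1\ge30\}\cup\overline B((30,0),6),\qquad D_{\rm out}=\{y_1\le-36\}\cup\overline B((-36,0),12),\qquad D_{\rm B}=\{(0,24)\}.$$
In this subsection, "$1$-Lipschitz" for maps $\mathbb R^2\to\mathbb R^3$ refers to the Euclidean norm on the domain and the $1$-norm on the target. We use the standard fact that a map on the plane is $1$-Lipschitz if it is so on each member of a finite closed cover.

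**Lemma 6.7.** *For each $t\in[-1,1]$ there is a $1$-Lipschitz map $W_t:\mathbb R^2\to\mathbb R^3$ with $W_t(0)=0$ and*
$$W_t=w_{\rm in}(t)-6e_3\ \text{ on }D_{\rm in},\qquad W_t=w_{\rm B}(t)\ \text{ on }D_{\rm B},\qquad W_t=w_{\rm out}(t)-12e_3\ \text{ on }D_{\rm out}.$$

*Proof.* Let $\Pi$ exchange the first two coordinates of $\mathbb R^3$. For $\sigma,\tau\ge0$ put
$$\Psi(\sigma,\tau)=\tfrac12\big((\tau-\sigma)_+,\ \sigma+\tau,\ (\sigma-\tau)_+\big),\qquad\Psi(-\sigma,\tau)=\Pi\Psi(\sigma,\tau).$$
The two definitions agree at $\sigma=0$. On each linear piece,
$$\|d\Psi\|_1=\tfrac12\big(|d\sigma+d\tau|+|d\sigma-d\tau|\big)=\max\{|d\sigma|,|d\tau|\}. \tag{6.9}$$

For $*\in\{{\rm in},{\rm B},{\rm out}\}$ let $d_*=\operatorname{dist}(\cdot,D_*)$ and $\psi_*=\min\{18,(24-d_*)_+\}$. Each $D_*$ is at distance $24$ from the origin. The sets $D_{\rm in}$ and $D_{\rm out}$ are at distance $48$ from each other, and each is at distance at least $30$ from $D_{\rm B}$. In particular, $\psi_{\rm in}\psi_{\rm out}=0$, so $\psi_{\rm in}-\psi_{\rm out}$ is $1$-Lipschitz.

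The vectors
$$v_{\rm in}=(0,\,3+t,\,3-t),\qquad v_{\rm B}=(2-2t,\,2+t,\,-2-t),\qquad v_{\rm out}=(2-2t,\,-3-3t,\,1-t)$$
have $1$-norm $6$. Define
$$W_t=\Psi(\psi_{\rm in}-\psi_{\rm out},\ \psi_{\rm B})+\sum_*(1-d_*/6)_+\,v_*.$$
The first term is $1$-Lipschitz by (6.9). On each set $\{d_*\le6\}$ it is constant, and only one term of the sum can be nonzero. On $\{\min_*d_*\ge6\}$ the sum vanishes. Hence $W_t$ is $1$-Lipschitz. The stated values follow from
$$\Psi(18,0)=(0,9,9),\qquad\Psi(0,18)=(9,9,0),\qquad\Psi(-18,0)=(9,0,9).\qquad\square$$

**Proposition 6.8.** *Theorem 5.2(ii) holds for $p=1$.*

*Proof.* We construct one design for each $t\in\{-1,1\}$.

*Step 1: sites and values.* Identify a plane through the origin in $\operatorname{range}(A)$ with $\mathbb R^2$, multiplying lengths by $L$ so that the Lipschitz bound becomes $1$. Let
$$K=\lfloor(\ell-2)/10\rfloor,\qquad\lambda_k=2^{-k}\lambda,\qquad t_k=(-1)^kt.$$
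The sites are $P_0=0$ and, for $0\le k<K$,
$$Q_k=P_k+\lambda_k(36,0),\qquad B_k=Q_k+\lambda_k(0,24),\qquad P_{k+1}=Q_k+\lambda_k(30,0).$$
Define values by $u(P_0)=\frac1{16}(1,1,1)-4\lambda te_2$ and
$$\begin{aligned}u(P_k)-u(Q_k)&=\lambda_k\Pi^kw_{\rm out}(t_k),\\u(B_k)-u(Q_k)&=\lambda_k\Pi^kw_{\rm B}(t_k),\\u(P_{k+1})-u(Q_k)&=\lambda_k\Pi^kw_{\rm in}(t_k).\end{aligned}$$
Fix $\lambda>0$, independently of $K$, so small that all sites lie in $Y$ and all values lie in $(0,1/8]^3$.

The values are affine in $t$. By induction, their parts linear in $t$ are
$$P_k:\ \lambda_kt_k\Pi^k(0,-4,0),\qquad Q_k:\ \lambda_kt_k\Pi^k(2,-1,1),\qquad B_k:\ 0. \tag{6.10}$$
Indeed, the formula for $P_k$ gives those for $Q_k$ and $B_k$. For $P_{k+1}$ it gives $\lambda_kt_k\Pi^k(2,0,0)$, which equals $\lambda_{k+1}t_{k+1}\Pi^{k+1}(0,-4,0)$.

*Step 2: extension.* On the vertical strip between $P_k$ and $P_{k+1}$ use the map
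$$y\mapsto u(Q_k)+\lambda_k\Pi^kW_{t_k}\big((y-Q_k)/\lambda_k\big).$$
Extend it by constants to the two outer half-planes. Since $6\lambda_k=12\lambda_{k+1}$ and $\Pi e_3=e_3$, the pieces agree on their common boundaries. The resulting map is $1$-Lipschitz, and equals $u(P_k)-12\lambda_ke_3$ on the disc $\overline B(P_k,12\lambda_k)$.

These discs are disjoint and contain no other sites. Adding the cones $(12\lambda_k-\|y-P_k\|_2)_+e_3$ therefore preserves the Lipschitz bound and produces all the prescribed values. Taking the positive part and composing with the orthogonal projection onto the plane gives $u\in\mathcal H_1$.

*Step 3: stress and labels.* Take $\mu=1$ at each $P_k$, and $\mu=2$ at each $Q_k$ and $B_k$. This uses $10K+2$ training points, and we put $\nu_{B_0}=\ell-10K-2\le9$. For both values of $t$, a stress is given by
$$g_{P_kQ_k}=\beta\Pi^k\xi_{\rm out},\qquad g_{B_kQ_k}=\beta\Pi^k\xi_{\rm B},\qquad g_{P_{k+1}Q_k}=2\beta\Pi^k\xi_{\rm in}.$$
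The vectors $H_\alpha=G_\alpha+(\mu_\alpha+\nu_\alpha/2)\beta(1,1,1)$ are
$$H_{Q_k}=0,\qquad H_{B_k}=\beta(3,3,1)+\tfrac12\nu_{B_k}\beta(1,1,1),$$
$$H_{P_0}=\beta(2,0,2),\qquad H_{P_k}=\beta\Pi^k(4,0,4)\quad(0<k<K),\qquad H_{P_K}=\beta\Pi^K(3,1,3).$$
Set $b_{\alpha j}=0$ if $H_{\alpha j}=0$, and $b_{\alpha j}=u_{\alpha j}+H_{\alpha j}/\mu_\alpha$ otherwise. These labels are at most $1/8+4\beta<1/4$. Condition (6.6) holds with equality everywhere, so $u$ is a minimiser.

By (6.10), the only label that depends on $t$ is $b_{P_K}$, and it does so in one coordinate. Since $\mu_{P_K}=1$, the two training sets differ in a single vector $x_i$. The Euclidean norm of the difference is $8\sqrt2\,\lambda2^{-K}\le C2^{-\ell/10}$. On the other hand, the two values of $u(P_0)$ differ by $8\lambda$, which is at least $3\epsilon$ for small $\epsilon_0$.

*Step 4: uniqueness.* Let $v$ be any minimiser and put $h=v-u$. Lemma 6.3 gives
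$$h(B_k)=0,\qquad h(P_k)\in\mathbb R\,\Pi^ke_2,\qquad h(P_K)=0.$$
It also shows that $v$ satisfies (6.5). For the pair $P_{k+1},Q_k$ this means
$$\langle\Pi^k\xi_{\rm in},v(P_{k+1})-v(Q_k)\rangle=30\lambda_k\ge\|v(P_{k+1})-v(Q_k)\|_1.$$
So the $\Pi^ke_1$-component of $v(P_{k+1})-v(Q_k)$ vanishes, as it does for $u$.

Suppose that $h(P_{k+1})=0$, and put $q=\Pi^kh(Q_k)$. The pair $P_{k+1},Q_k$ gives $q_1=0$ and $q_2+q_3=0$. The pair $B_k,Q_k$ gives $q_1+q_2-q_3=0$. Thus $q=0$. The pair $P_k,Q_k$ now gives $\langle\Pi^k\xi_{\rm out},h(P_k)\rangle=0$, so $h(P_k)=0$. By descending induction, $v(P_0)=u(P_0)$. $\square$

### 6.5. Proofs of Theorems 5.2 and 3.2

*Proof of Theorem 5.2.* Part (ii) consists of Propositions 6.5, 6.6 and 6.8. For (i) we treat the upper margin; the lower one is handled in the same way.

The algorithm reads approximations $x_i',y_i'$ with $n$ digits. It computes rational vectors $a_i'\in[-2,2]^N$ within $2^{-n}$ of the truncation of $x_i'-\Phi(y_i')$ to $[-2,2]^N$. Since $\Phi$ is $M$-Lipschitz, the resulting functional $E'$ satisfies the hypotheses of Proposition 6.2 with $\delta=C2^{-n}$. Let $u,u'\in\mathcal H_p^\circ$ minimise $E,E'$.

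Apply Lemma A.1 with $\eta=c\epsilon^2/\ell$, on a cube containing all $y_i'$. The algorithm selects from the resulting list a network $r$ with the least value of $E'$, and outputs $\Phi+r$. Then $E'(r)-E'(u')\le C\ell\eta$. For small $c$, Lemma 6.1 gives $\|r(y_i')-u'(y_i')\|_2\le\epsilon/3$ for all $i$. Hence
$$\|r(y_i)-u(y_i)\|_2\le\epsilon/3+2\sqrt NL\delta+\|u'(y_i)-u(y_i)\|_2.$$
By Proposition 6.2, the last term is at most $C\sqrt{\ell\delta}$ for $1<p<\infty$, and at most $C\sqrt{\delta\log\ell}$ for $p=\infty$. The total is at most $\epsilon$ when $2^{-n}\le c\delta_p$ with $c$ sufficiently small. $\square$

*Proof of Theorem 3.2.* The upper bounds follow from Theorem 5.2(i). For the lower bounds, take $\mathcal T,\mathcal T'$ from Theorem 5.2(ii) and suppose that $2^{-n}\ge C\delta_p$.

For each pair of corresponding entries, choose a dyadic number within $2^{-n-1}$ of their midpoint. It is a valid approximation to both entries at every level $k\le n$. Supply the same information about $A^\dagger$ in both cases.

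An algorithm using $n$ digits then has the same output distribution on both inputs. No output has accuracy $\epsilon$ for both, because their optimal upper endpoints at $0$ are at least $3\epsilon$ apart. On one of the inputs, the success probability is therefore at most $1/2$. Thus $n_p(\ell,\epsilon)\ge\log_2(1/\delta_p)-C$. $\square$

**Remark 6.9.** In [9], optimality of $\Phi$ means that $\Phi(y)$ minimises $z\mapsto\min_i\|z-x_i\|_2+\|Az-y\|_2$ for *every* $y\in\mathbb R^m$. Our examples satisfy this stronger condition when $AA^T=I$, as is the case for inpainting and for normalised block averaging. Indeed, the objective is always at least $\min_i\|y-y_i\|_2$, because $\|A\|=1$. The point $z=A^\dagger y=A^Ty$ attains this value, because every $A^\dagger y_i$ is a training vector.

**Remark 6.10.** Let $u$ minimise $S(r)=\sum_i\|x_i-r(y_i)\|_2^2$ over the maps $\mathbb R^m\to[-1,1]^N$ that are $L$-Lipschitz for the $p$-norm. Comparison with the midpoint gives $S(v)-S(u)\ge\frac12\sum_i\|v(y_i)-u(y_i)\|_2^2$ for every such $v$ and every $p\in[1,\infty]$. With this in place of Lemma 6.1, the proofs of Proposition 6.2(i) and Theorem 5.2(i) give the bound stated in §3.3(4).

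## APPENDIX A. RELU NETWORKS APPROXIMATE THE STABLE CLASSES

**Lemma A.1.** *Let $1\le p\le\infty$, let $Q=[-R,R]^m$ with $R\in\mathbb N$, and let $0<\eta<1$. There is a finite list of ReLU networks in $\mathcal H_p^\circ$, with rational parameters, such that every $r\in\mathcal H_p^\circ$ is uniformly within $C\eta$ of one of them on $Q$. If $p$ is rational or infinite, a Turing machine computes such a list from $R$ and any rational $\eta$.*

*Proof.* Convolve $r$ with a smooth probability kernel at scale $\eta$, and multiply by $1-\eta$. The result has values in $[0,2]^N$ and is within $C\eta$ of $r$. Its Lipschitz constant is at most $(1-\eta)L$, and its second derivatives are bounded by $C/\eta$.

Interpolate this map on the standard (Kuhn) triangulation of $Q$ with mesh $\Delta$, where $1/\Delta\in\mathbb N$. Round the nodal values down to multiples of $\Delta^2$. These operations change the Jacobian by at most $C\Delta/\eta$ and the values by at most $C\Delta$. For $\Delta\le c\eta^2$, the resulting map is $(1-\eta/2)L$-Lipschitz and within $C\eta$ of $r$.

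There are finitely many piecewise affine maps on this triangulation with nodal values in $(\Delta^2\mathbb Z\cap[0,2])^N$. For each, evaluate the largest $2\to p$ operator norm of its Jacobians to accuracy $\eta L/8$. Retain the map if the computed value is at most $(1-\eta/4)L$. Every retained map is $L$-Lipschitz, and the approximation of $r$ constructed above is retained. The test is effective when $p$ is rational or infinite.

Finally, compose each retained map with the coordinatewise projection onto $Q$. The nodal basis functions of the triangulation are translates and dilates of
$$s\mapsto\big(1-\max\{0,s_1,\dots,s_m\}+\min\{0,s_1,\dots,s_m\}\big)_+,$$
as in [18]. Hence every retained map is an explicit ReLU network with rational parameters. $\square$
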